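# Far Below the Edge: The Copying Threshold of Loss Minimizers in a Diffusion Image Model

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can a diffusion model be if minimizing its training loss is to make it copy its training set? We answer this, up to logarithmic factors, for the Gaussian mixture image model of Buchanan, Pai, Ma and De Bortoli. The data have $K$ modes, $n$ pixels and $c\ge3$ color channels, with $K$ and $c$ fixed, and there are $N\le n^{1+c/6-\delta}$ samples. We study near-minimizers of the noise-prediction loss among $M$-component models with logarithmically bounded intensities, sampled exactly.

The crossover criterion of Buchanan et al. places the onset of memorization at $M=(1-o(1))N$. We prove that a constant fraction of generated images are already copies when $M>K$ and $M\ge (N/n)\,\mathrm{polylog}\,n$. For RGB images with $N\le n^{3/4-\delta}$, just $2K+1$ components make most samples memorized. We also prove a matching lower bound: if $K$ divides $M$ and $M\le N/(n\,\mathrm{polylog}\,n)$, the copy rate vanishes. The early onset comes from a scaling freedom in the learned templates. When all templates must have the same norm, the copy rate vanishes for every $M\le(1-\varepsilon)N$.

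## 1 Introduction

A diffusion model with unlimited capacity minimizes its training loss by reproducing its training set. Restricting capacity is a natural defense, and one would like to know how severe the restriction must be.

Buchanan et al. [1] made this question concrete. In their laboratory the data come from a mixture of $K$ Gaussians, and the model is the denoiser of a mixture of $M$ Gaussians. They compare two surrogates: the true denoiser, and a denoiser that stores $M$ of the $N$ training points. Their hypothesis is that a trained model memorizes exactly when the second surrogate has the lower weighted training loss. For isotropic data this crossover is linear in $N$. They also introduce a low-rank model of colored images, in which they observe experimentally a similar transition close to $M=N$.

A comparison of two surrogates leaves open what the loss prefers over the whole model class. We settle this for the image model, where the answer is very different.

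**Our contributions.** We work in the high-resolution regime of Section 2, with near-minimizers of the noise-prediction loss.

- We construct a model that beats the true denoiser once $M$ exceeds $K$ and $(N/n)\,\mathrm{polylog}\,n$. We then prove a lower bound on the loss of every model in the class. Together these force every near-minimizer to copy (Theorem 3.3).
- We show that the scale $N/n$ cannot be improved beyond logarithms. Below it, when $K$ divides $M$, near-minimizers learn the target at unit noise resolution and do not copy (Theorem 3.4).
- We show that tying the template norms, which removes $M-1$ of about $Mn$ parameters, delays copying until $M=(1-o(1))N$. This is also where the crossover lies (Proposition 3.5).

The results are asymptotic and concern the objective, not a particular optimizer. Proofs are in the appendices.

## 2 The Image Laboratory

**Data and model assumptions.** An image is a vector in $\mathbb R^c\otimes\mathbb R^n$. For a unit vector $e\in\mathbb R^n$, let $P_e=I_c\otimes ee^\top$. This projects onto $V_e=\mathbb R^c\otimes e$, the space of colorings of the template $e$. The training images $x_1,\dots,x_N$ are i.i.d. from

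$$\pi_\star=\frac1K\sum_{k=1}^K\mathcal N(\mu_k^\star,\,s_k^\star P_{e_k^\star}),\qquad \mu_k^\star\in V_{e_k^\star}.$$

Pixel intensities are of constant order and the templates are distinct. Precisely,

$$n/C_0\le s_k^\star\le C_0n,\qquad |\mu_k^\star|^2\le C_0n,\qquad |\langle e_k^\star,e_l^\star\rangle|\le1-1/C_0\quad(k\ne l).$$

We fix $c\ge3$, $K$, $C_0$ and $\delta>0$, let $n\to\infty$, and assume throughout that

$$K\le M\le N\le n^{1+c/6-\delta}.\tag{1}$$

In particular $N\le n^{c/2-\delta}$. Neighboring training images are typically $\sqrt n\,N^{-1/c}$ apart. For $c=3$, condition (1) says exactly that this distance grows polynomially.

In the image model of [1, Section 4.2], component $j$ is $\mathcal N(u_j\otimes T_j,\ v\,I_c\otimes T_jT_j^\top)$. The color means $u_j$, the templates $T_j$ and one shared variance $v>0$ are learned. Although $v$ is shared, the substitution $(u_j,T_j)\mapsto(u_j/a,aT_j)$ rescales one covariance and leaves its mean fixed. The class is therefore

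$$\pi_\theta=\frac1M\sum_{j=1}^M\mathcal N(\mu_j,s_jP_j),\qquad P_j=P_{e_j},\quad \mu_j\in V_{e_j},\quad s_j=v|T_j|^2>0 .$$

We add one restriction, $|\mu_j|^2+s_j\le n\log^2n$, which bounds root-mean-square intensities by $O(\log n)$. Call the resulting parameter set $\Theta_M$.

**Diffusion models.** Let $g$ be standard Gaussian and let $D_\theta(\sigma,y)=\mathbb E[X\mid X+\sigma g=y]$ for $X\sim\pi_\theta$. Define $D_\star$ in the same way from $\pi_\star$. We use the schedule $\alpha_t=\sqrt{1-t^2}$, $\sigma_t=t$ and the noise-prediction weighting $\psi_t=\alpha_t^2/\sigma_t^2$ of [1], with $t$ uniform on $[0,1]$. In the variable $\sigma=\sigma_t/\alpha_t$, the training loss is

$$\mathcal L_N(\theta)=\frac1N\sum_{i=1}^N\int\ell_\sigma(\theta;x_i)\,d\nu(\sigma),$$

where

$$\ell_\sigma(\theta;x)=\sigma^{-2}\,\mathbb E|D_\theta(\sigma,x+\sigma g)-x|^2,\qquad d\nu=(1+\sigma^2)^{-3/2}d\sigma .$$

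A *near-minimizer* is any data-dependent $\hat\theta\in\Theta_M$ with $\mathcal L_N(\hat\theta)\le\inf_{\Theta_M}\mathcal L_N+o(M/N)$. The reverse process is run exactly, so its output has law $\pi_{\hat\theta}$.

**Memorization and generalization.** Let $d_{(1)}(x)\le d_{(2)}(x)$ be the distances from $x$ to its two nearest training images. Fix $\kappa\in(0,1)$. Fix also a radius $r_n=n^{o(1)}$ that grows faster than every power of $\log n$. Define

$$\mathrm{Mem}(\theta)=\pi_\theta\{d_{(1)}^2\le\kappa\, d_{(2)}^2\},\qquad \mathrm{Copy}(\theta)=\pi_\theta\{d_{(1)}\le r_n\}.$$

The first is the memorization ratio of [1, 2], where $\kappa=1/9$. It can miss a copy of a training image that has a near-duplicate, which is why we also use the second. A copy matches a training image to $n^{-1/2+o(1)}$ per pixel in root mean square. A fresh sample from $\pi_\star$ is a copy with probability $o(1)$.

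We measure the test error of a denoiser by the truncated quantity

$$\mathcal E(\theta)=\int\mathcal E_\sigma(\theta)\,d\nu,\qquad \mathcal E_\sigma(\theta)=\mathbb E_{x\sim\pi_\star,\,g}\min\{1,\ \sigma^{-2}|(D_\theta-D_\star)(\sigma,x+\sigma g)|^2\}.$$

**Conventions.** "With high probability" (w.h.p.) means with probability tending to one. "Negligible" means smaller than every power of $1/n$. Constants $C$ may depend on the fixed parameters and may change from line to line. Put $L=(\log n)^{C_1}$ for a large constant $C_1$. The notation $\tilde O$ hides powers of $\log n$ whose exponents **do not depend on** $C_1$. We can therefore choose $C_1$ so that every $\tilde O(1/L)$ below is $o(1)$.

## 3 Training Losses and the Onset of Copying

Say that component $j$ *stores* $x_i$ if $|x_i-\mu_j|+\sqrt{s_j}\le L^3$. Let $S(\theta)$ be the set of stored training images. Our two loss estimates say that, in aggregate, a stored image saves $c$ units of loss and nothing else saves a comparable amount.

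**Proposition 3.1 (Construction).** *If $M>K$, then w.h.p.*

$$N\inf_{\Theta_M}\mathcal L_N\le cN-c(M-K)+\tilde O(M/L+N/n).$$

The model keeps the $K$ true components and collapses all others onto training images. These atoms disturb the denoising of other images at high noise. To limit the disturbance, we take all the atoms from one small ball.

**Proposition 3.2 (Lower bound).** *If $M\ge N/n$, then w.h.p. every $\theta\in\Theta_M$ satisfies*

$$N\mathcal L_N(\theta)\ge cN-c\,|S(\theta)|-\tilde O(M/L+N/n).$$

This is the main technical result. Counting parameters would give an error of order $Mn$, and we need $o(M)$. Conditioning on the noise orthogonal to the data reduces the count to $O(M)$. We then truncate the component scores in a way that increases the loss only negligibly. Away from the component centers, the truncated loss has small variance, and this supplies the factor $1/L$.

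**When do minimizers memorize?** Comparing the two propositions gives our first theorem.

**Theorem 3.3.** *For each fixed integer $J\ge1$ there is a constant $C$ with the following property. If $M>K$ and*

$$M\ge(\log n)^C\,N\left[\frac1n+\Big(\frac N{n^{c/2}}\Big)^J\right],\tag{2}$$

*then w.h.p. every near-minimizer satisfies*

$$\mathrm{Copy}(\hat\theta)\ge\frac1J\Big(1-\frac KM\Big)-o(1).$$

*When $J=1$, the same bound holds for $\mathrm{Mem}(\hat\theta)$.*

The second term in (2) accounts for groups of near-duplicates that one component can store together. Four cases are worth recording.

- With $J=\lceil1/\delta\rceil$, the copy rate is bounded away from zero as soon as $M>K$ and $M\ge(N/n)\,\mathrm{polylog}\,n$.
- For $c\ge6$ one may take $J=1$ at that same scale. The memorization ratio then tends to one if $M\to\infty$.
- For $c=3$ and $N\le n^{3/4-\delta}$, condition (2) holds with $J=1$ for every $M$. The memorization ratio exceeds $1/2$ at $M=2K+1$.
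- For every $c\ge3$ and fixed $\varepsilon>0$, the memorization ratio tends to one if $M\ge\varepsilon N$ and $N\to\infty$.

**Can smaller models be forced to copy?** The next theorem shows that $N/n$ is the limit.

**Theorem 3.4.** *Suppose that $K$ divides $M$, so that $\pi_\star$ belongs to the class. Let $\hat\theta$ be a near-minimizer.*

1. *W.h.p., $\mathcal E(\hat\theta)=\tilde O(M/N)$.*
2. *If $M\le N/n$, then w.h.p.*
$$\mathrm{KL}\big(\pi_\star*\mathcal N(0,I)\ \big\|\ \pi_{\hat\theta}*\mathcal N(0,I)\big)=\tilde O\big(\sqrt{nM/N}\big).$$
3. *If $M\le N/(n\log^Cn)$ for a large constant $C$, then $\mathbb E\,\mathrm{Copy}(\hat\theta)\to0$ and $\mathbb E\,\mathrm{Mem}(\hat\theta)\le\kappa^{c/2}+o(1)$.*

The value $\kappa^{c/2}$ is the limiting rate at which fresh samples from $\pi_\star$ pass the ratio test. It equals $1/27$ for the parameters of [1].

Part 1 also applies above the threshold. Hence, for a wide range of $M$, a near-minimizer has vanishing truncated test error while almost all of its samples are memorized.

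**Comparison with the crossover.** The partially memorizing denoiser of [1] is the denoiser of the uniform law on $x_1,\dots,x_M$.

**Proposition 3.5.** *Fix $\varepsilon>0$ and let $M\le(1-\varepsilon)N$.*

1. *Fix a weighting $0\le\lambda(t)\le C(1+\psi_t)$ that is not almost everywhere zero. W.h.p., the partially memorizing denoiser has a larger $\lambda$-weighted training loss than $D_\star$.*
2. *W.h.p., near-minimizers of $\mathcal L_N$ over the subclass $s_1=\dots=s_M$ have copy rate $o(1)$.*

Part 1 covers noise, data and velocity prediction. For all these weightings the crossover is at $(1-o(1))N$. By part 2, its prediction of no copying below that point is correct for minimizers with equal template norms. With free norms and $N\ge n$, it overshoots the onset of copying by a factor $n^{1-o(1)}$.

## 4 Related Works

The closest work is [1], which supplies the model and the question. Its theorems evaluate two fixed denoisers on isotropic data, and its treatment of the image model is experimental. Ye et al. [3] bound the loss gap between the true and empirical scores for sub-Gaussian mixtures. They also approximate the empirical score by networks of size nearly linear in $N$. Learning curves are known for random-feature and kernel denoisers [4, 5], including under rank constraints [6]. Merger and Goldt [7] predict which samples are memorized using a kernel density description. To our knowledge, no earlier work locates the onset of copying for loss minimizers in the image model.

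The collapse of a mixture component onto a data point is a classical degeneracy of maximum likelihood [8], and constraining variance ratios is a classical remedy [9]. There a single collapse makes the objective infinite. Here it saves a finite amount, which competes with other uses of the component and so produces a threshold. Theis et al. [10] observed that a small weight on a good model keeps the test likelihood high, whatever the remaining samples look like. Our construction uses the denoising analogue of this observation.

Our tools include Stein's risk estimate [11], its form for mixtures [12, 13], and Verdú's identity for mismatched estimation [14]. Bernstein-type arguments for score matching are standard; see, for example, [15].

## 5 Conclusion

In the image laboratory at high resolution, the noise-prediction loss favors copying from about $K+N/n$ components onward, and this is tight up to logarithms. Whether capacity protects against memorization depends there on a detail as small as the normalization of the templates.

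The transition near $M=N$ in [1] was observed with Adam, 225 pixels and a discrete time grid, so our theorems do not contradict it. They show that, in our regime, such a transition cannot be explained by global minimization of the loss. We have not treated learned mixture weights or sample sizes beyond (1). The exact copy rate when (2) holds only with $J>1$ also remains open.

## References

[1] S. Buchanan, D. Pai, Y. Ma, V. De Bortoli. On the edge of memorization in diffusion models. arXiv:2508.17689.

[2] T. Yoon, J. Y. Choi, S. Kwon, E. K. Ryu. Diffusion probabilistic models generalize when they fail to memorize. ICML workshop, 2023.

[3] Z. Ye, Q. Zhu, M. Tao, M. Chen. Provable separations between memorization and generalization in diffusion models. arXiv:2511.03202.

[4] A. J. George, R. Veiga, N. Macris. Denoising score matching with random features. arXiv:2502.00336.

[5] H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.

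[6] A. J. George, N. Macris. Denoising score matching in diffusion models: the effect of rank constraints on generalization. arXiv:2610.20850.

[7] C. Merger, S. Goldt. Local coverage governs memorization in diffusion models. arXiv:2606.14390.

[8] J. Kiefer, J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, 1956.

[9] R. Hathaway. A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.*, 1985.

[10] L. Theis, A. van den Oord, M. Bethge. A note on the evaluation of generative models. ICLR, 2016.

[11] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

[12] E. I. George. Minimax multiple shrinkage estimation. *Ann. Statist.*, 1986.

[13] G. Leung, A. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory*, 2006.

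[14] S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.

[15] A. Stéphanovitch, E. Aamari, C. Levrard. Generalization bounds for score-based generative models: a synthetic proof. arXiv:2507.04794.

## Organization of the Appendix

Appendix A collects identities for mixture denoisers, and Appendix B gives the concentration bounds. Appendix C contains the truncation argument. Appendix D proves Propositions 3.1 and 3.2. Appendix E proves the remaining results.

Throughout, $\sigma_0=1/(nN)$ and $\Delta=n^{\delta/(2c)}$. We often use $\nu(\sigma>u)\le\min(1,u^{-2})$ and $\int\min(1,\sigma^2/n)\,d\nu=\tilde O(1/n)$.

## A Mixture Denoisers: Basic Calculations

For a vector field $f$ on $\mathbb R^m$, put $\mathsf H[f]=2\operatorname{div}f+|f|^2$. Suppose that $f$ is locally Lipschitz and that $f$ and its derivative grow polynomially. Gaussian integration by parts gives

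$$\mathbb E|g+f(x+g)|^2=m+\mathbb E\,\mathsf H[f](x+g).\tag{3}$$

**Lemma A.1.** *Let $q=\sum_jq_j$ with each $q_j$ smooth and positive. Put $w_j=q_j/q$ and $\omega_j=\nabla\log q_j$. For locally Lipschitz fields $v_j$, the field $\bar v=\sum_jw_jv_j$ satisfies, almost everywhere,*

$$\operatorname{div}\bar v=\sum_jw_j\operatorname{div}v_j+\operatorname{Cov}_w(\omega,v),$$

$$\mathsf H[\bar v]=\sum_jw_j\mathsf H[v_j]+\operatorname{Var}_w(\omega)-\operatorname{Var}_w(\omega-v).$$

*Here $\operatorname{Cov}_w$ and $\operatorname{Var}_w$ are traces of covariances under $j\sim w$.*

*Proof.* The first identity follows from $\nabla w_j=w_j(\omega_j-\sum_lw_l\omega_l)$. For the second, combine it with $|\bar v|^2=\sum_jw_j|v_j|^2-\operatorname{Var}_w(v)$. ∎

Taking $v=\omega$ gives the case known from [12]:

$$\mathsf H[\nabla\log q]\ge\sum_jw_j\mathsf H[\omega_j].\tag{4}$$

Now fix $x,\sigma,\theta$, allowing $s_j=0$, and define

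$$b_j=\frac{s_j}{s_j+\sigma^2},\qquad B_j=I-b_jP_j,\qquad z_j=\frac{x-\mu_j}\sigma,\qquad \eta_j=\langle z_j,B_jz_j\rangle\ge|B_jz_j|^2 .$$

In units of $\sigma$, the score of the noised component $j$ at $x+\sigma g$ is $\omega_j=-B_j(z_j+g)$. Thus

$$\frac{D_\theta-x}\sigma=\sum_jw_j(g+\omega_j),\qquad g+\omega_j=b_jP_jg-B_jz_j .$$

The weights are $w_j\propto e^{-E_j/2}$, where

$$E_j=\eta_j+2\langle B_jz_j,g\rangle-b_j|P_jg|^2-c\log(1-b_j).$$

Let $Z$ be the largest squared norm of the projections of $g$ onto the spaces $V_{e_j}+\mathbb Rz_j$. These have dimension at most $c+1$. Hence $\mathbb EZ^p=O(\log^pn)$ for fixed $p$, and $\mathbb P(Z>\log^2n)$ is negligible.

**Lemma A.2.**

1. *Always, $\mathbb E\sum_jw_j|B_jz_j|^2\le2\ell_\sigma(\theta;x)+C\log n$.*
2. *If some component has $\eta_j=O(\log n)$, then $\ell_\sigma(\theta;x)\le C(\log n+\log_+(1/\sigma))$.*
3. *If in addition $\sigma\ge\sigma_0$, the components with $\eta_j\ge\log^4n$ contribute negligibly to $\mathbb E\sum_jw_j|g+\omega_j|^2$.*

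*Proof.* By (3), (4) and $\operatorname{tr}B_j=cn-cb_j$,

$$\ell_\sigma\ge\mathbb E\sum_jw_j\big(|B_j(z_j+g)|^2-|g|^2\big).$$

The bracket is at least $|B_jz_j|^2-2|B_jz_j|\sqrt Z-Z\ge\frac12|B_jz_j|^2-3Z$. This proves part 1.

Put $Z'=Z+\log n+\log_+(1/\sigma)$. Every component has $E_j\ge\eta_j/2-3Z$, and the distinguished one has $E_j\le CZ'$. Therefore $w_j\le e^{CZ'-\eta_j/4}$ for all $j$. Also $|g+\omega_j|^2\le2Z+2\eta_j$. Splitting the sum according to whether $\eta_j$ exceeds a large multiple of $Z'$ gives $\sum_jw_j|g+\omega_j|^2=O(Z')$. Part 2 follows by convexity. For part 3, use the bound on $w_j$ when $Z\le\log^2n$, and the bound $O(Z')$ otherwise. ∎

## B Concentration Bounds

The assumptions on $\pi_\star$ give, for all $z$ and $r$,

$$\pi_\star(B(z,r))\le C(r/\sqrt n)^c,\qquad \mathbb E_{x\sim\pi_\star}|x-z|^{-2}\le C/n.\tag{5}$$

The second bound follows from the first because $c\ge3$. By (1), a fixed ball of radius $2\Delta$ contains a training image with probability $O(n^{-\delta/2})$. Put $J_0=\lceil c/\delta\rceil$. Union bounds over single images and over $(J_0+1)$-tuples show that the following event holds w.h.p.

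**(G)** Every $x_i$ satisfies $\Delta\le|x_i|\le C\sqrt{n\log n}$, and every ball of radius $\Delta$ contains at most $J_0$ training images.

**Lemma B.1.** *Consider at most $N$ i.i.d. points $x_i$, each of whose moments is polynomially bounded in $n$. Let functions $h_\phi$ be indexed by a subset of $[-n^C,n^C]^{CM}$. Suppose that $|h_\phi|\le R$, where $R\ge1/n$, and that*

$$|h_\phi(x)-h_{\phi'}(x)|\le n^C(1+|x|)^C|\phi-\phi'|.$$

*Then*

$$\mathbb E\sup_\phi\Big(\sum_i\big[h_\phi(x_i)-\mathbb Eh_\phi-\mathbb Eh_\phi^2/R\big]\Big)_+=O(RM\log n).$$

*Proof.* Call the sum $X_\phi$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{X_\phi/R}\le1$. The expected maximum of $(X_\phi)_+$ over a finite set $\mathcal N$ is therefore at most $R\log(1+|\mathcal N|)$. Take a net of mesh $n^{-C'}$ with $C'$ large. Then $\log|\mathcal N|=O(M\log n)$, and the expected discretization error is at most $1/n$. ∎

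**Lemma B.2.** *For each $\sigma\in[\sigma_0,1/\sigma_0]$ there is a random variable $Y_\sigma\ge0$, with $\mathbb EY_\sigma=\tilde O(M)$ uniformly in $\sigma$, such that every $\theta\in\Theta_M$ satisfies*

$$\sum_i\big[\ell_\sigma(\theta;x_i)-\ell_\sigma(\star;x_i)\big]\ge\frac N{10}\mathcal E_\sigma(\theta)-Y_\sigma .$$

*The same holds with $\pi_\star$ replaced by one of its modes and $N$ by any smaller sample size.*

*Proof.* Let $W$ be the span of the data subspaces, so $\dim W\le cK$. Write $g=g_W+g_\perp$ and $y=x+\sigma g_W$. The true denoiser depends only on $y$. Its residual is

$$\epsilon=(D_\star-x)/\sigma=g_W-\mathbb E[g_W\mid y].$$

It has sub-Gaussian tails and satisfies $\mathbb E[\epsilon\mid y]=0$.

Let $\xi$ be an independent standard Gaussian in $W^\perp$. Fix $g_\perp$ and $\xi$ of norm at most $n$. The map

$$\Phi(y)=\big(P_WD_\theta,\ \langle\xi,D_\theta\rangle\big)\in W\times\mathbb R,\qquad D_\theta=D_\theta(\sigma,y+\sigma g_\perp),$$

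is a softmax average of $M$ affine maps with quadratic logits. It has $O(M)$ coefficients, each bounded by $n^C$. The class of all maps of this form does not depend on $\theta$, $g_\perp$ or $\xi$.

For $\Phi$ in this class, put $U=(\Phi-(D_\star,0))/\sigma$. Let $\bar U$ be its projection onto the ball of radius $T=\log n$, and set

$$h_\Phi(x)=\mathbb E_{g_W}\big[(|\epsilon|^2-|\epsilon+\bar U|^2)\mathbf 1_{|\epsilon|\le T}\big].$$

Then $|h_\Phi|\le3T^2$ and $\mathbb Eh_\Phi^2\le9T^2\,\mathbb E|\bar U|^2$. By orthogonality, $\mathbb Eh_\Phi=-\mathbb E|\bar U|^2$ up to a negligible term. Lemma B.1 with $R=18T^2$ gives, simultaneously for all $\Phi$,

$$\sum_ih_\Phi(x_i)\le-\tfrac N2\,\mathbb E|\bar U|^2+Y',\qquad Y'\ge0,\quad \mathbb EY'=\tilde O(M).$$

When $|\epsilon|\le T$, the ball contains $-\epsilon$, so $|\epsilon+\bar U|\le|\epsilon+U|$. Hence

$$\mathbb E_{g_W}\big[|\epsilon|^2-|\epsilon+U|^2\big]\le h_\Phi(x)+\mathbb E_{g_W}\big[|\epsilon|^2\mathbf 1_{|\epsilon|>T}\big].$$

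Now sum over $i$ and average over $g_\perp$ and $\xi$. We have $\mathbb E_\xi|\epsilon+U|^2=|D_\theta-x|^2/\sigma^2$. A standard normal variable exceeds $1$ in modulus with probability at least $0.3$, so

$$\mathbb E_\xi|\bar U|^2\ge0.3\min\{1,|D_\theta-D_\star|^2/\sigma^2\}.$$

On the negligible event $\max(|g_\perp|,|\xi|)>n$, use $|\epsilon|^2-|\epsilon+U|^2\le|\epsilon|^2$. The leftover terms are bounded independently of $\theta$ and have negligible mean. Absorb them into $Y_\sigma$. The argument is unchanged for a single mode and fewer samples. ∎

## C Truncating the Component Scores

This appendix works in $\mathbb R^c$ with unit noise. Consider the functions

$$q(y)=\sum_{j=1}^M\exp\big(\beta_j-\tfrac12a_j|y-m_j|^2\big),\qquad 0<a_j\le1,\quad|\beta_j|,|m_j|\le n^C.\tag{6}$$

Their component scores are $\omega_j=-a_j(y-m_j)$. Define the gain over the identity denoiser, the distance to the centers, and a cutoff:

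$$\Gamma_q(x)=-\mathbb E\,\mathsf H[\nabla\log q](x+g),\qquad\rho(x)=\min_j|x-m_j|,\qquad\chi=\min\{1,(\rho/L-1)_+\}.$$

**Lemma C.1.** *Let $M\ge N/n$. Consider at most $N$ i.i.d. points $x_i$ with density $p=\mathcal N(m,\tau^2I_c)$, where $\sqrt n/(CL)\le\tau\le n^C$ and $|m|\le n^C$. There are functions $h_q$ such that $|h_q|=\tilde O(1/L)$, $\chi\Gamma_q\le h_q$ up to a uniformly negligible term, and*

$$\mathbb E\sup_q\Big(\sum_ih_q(x_i)\Big)_+\le\frac{cN}{\tau^2}+\tilde O(M/L).$$

*Proof.*

**The truncation.** Put $\Lambda=\log^2n$ and, for $t\ge0$,

$$\varphi(t)=\log\big(1+e^{(t-\Lambda)/8}\big),\qquad\gamma=\frac\Lambda{\Lambda+\varphi},\qquad\zeta=1-\gamma .$$

We have $0\le\varphi'\le\min(1,\varphi)/8$ and $\Lambda+\varphi\ge t/8$. It follows that

$$0\le\zeta'\le\zeta/8,\qquad t\gamma(t)\le8\Lambda,\qquad t|\gamma'(t)|\le\gamma(t).\tag{7}$$

In particular $t\gamma(t)$ is nondecreasing. Also $\zeta(4c)$ is negligible. Define

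$$t_j=\rho\,|\omega_j|,\qquad v_j=\gamma(t_j)\,\omega_j,\qquad\tilde f=\sum_jw_jv_j .$$

Since $a_j\rho\le|\omega_j|$, we have $|\nabla t_j|\le2|\omega_j|$.

**Truncation costs almost nothing.** With $\gamma$ and $\zeta$ evaluated at $t_j$, (7) gives

$$\mathsf H[\omega_j]-\mathsf H[v_j]=2\operatorname{div}(\zeta\omega_j)+(1-\gamma^2)|\omega_j|^2\ge\zeta\big(\tfrac12|\omega_j|^2-2ca_j\big).$$

If the right side is negative, then $t_j\le|\omega_j|^2/a_j<4c$. So it is always at least $-2c\zeta(4c)$. Lemma A.1 now yields $\mathsf H[\nabla\log q]\ge\mathsf H[\tilde f]-2c\zeta(4c)$. Put

$$F(x)=\mathbb E\tilde f(x+g),\qquad\Psi(x)=\mathbb E|\tilde f(x+g)|^2,\qquad G=-2\operatorname{div}F-\Psi,\qquad h_q=\chi G .$$

Then $\chi\Gamma_q\le h_q+2c\zeta(4c)$, as required.

**Pointwise bounds.** By (7), $|\tilde f|\le8\Lambda/\rho$ and

$$|\operatorname{div}v_j|\le c\gamma a_j+2|\gamma'||\omega_j|^2\le(c+2)\,t_j\gamma/\rho^2\le C\Lambda/\rho^2 .$$

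At a fixed point $y$, every $v_j$ is the image of $\omega_j$ under the same map $\omega\mapsto\gamma(\rho|\omega|)\omega$. This map is the gradient of a convex radial function, so it is monotone. Therefore

$$\operatorname{Cov}_w(\omega,v)=\tfrac12\sum_{j,l}w_jw_l\langle\omega_j-\omega_l,v_j-v_l\rangle\ge0 .$$

By Lemma A.1, $\operatorname{div}\tilde f\ge-C\Lambda/\rho^2$.

If $\rho(x)\ge L$, then $\mathbb E\rho(x+g)^{-2}\le5/\rho(x)^2$. Indeed, the event $|g|\le\rho(x)/2$ contributes at most $4/\rho(x)^2$. Its complement contributes at most $CMe^{-\rho(x)^2/16}$, because $|y|^{-2}$ is locally integrable. Also $\operatorname{div}F=\mathbb E\langle g,\tilde f(x+g)\rangle$, so $|\operatorname{div}F|\le\sqrt{c\Psi}$ everywhere. On $\{\rho\ge L\}$ we obtain

$$\Psi\le\frac{C\Lambda^2}{\rho^2},\qquad|F|+|G|\le\frac{C\Lambda}\rho,\qquad\operatorname{div}F\ge-\frac{C\Lambda}{\rho^2}.\tag{8}$$

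In particular $|h_q|\le R:=C\Lambda/L$.

**The mean.** Let $p_1=p*\mathcal N(0,I)$. Integration by parts gives

$$\mathbb EG=\int p_1\big(2\langle\tilde f,\nabla\log p_1\rangle-|\tilde f|^2\big)\le\int p_1|\nabla\log p_1|^2\le c/\tau^2 .$$

Everywhere, $|G|\le c+2\Psi$ and $\rho(y)^{-2}\le1+\sum_j|y-m_j|^{-2}\mathbf 1_{|y-m_j|\le1}$. Hence $\int_{\rho\le2L}|G|\,dx\le C\Lambda^2ML^c$. Since $p\le\tau^{-c}$ and $N\le n^{c/2-\delta}$,

$$N\,\mathbb Eh_q\le cN/\tau^2+Mn^{-\delta+o(1)}.\tag{9}$$

**The second moment.** The one-sided bound in (8) gives $|G|\le2\operatorname{div}F+C\Lambda^2/\rho^2$ on $\{\rho\ge L\}$. Thus

$$\mathbb Eh_q^2\le C\Lambda\int\frac{p\chi}\rho\Big(2\operatorname{div}F+\frac{C\Lambda^2}{\rho^2}\Big).$$

Integrate the divergence by parts, using $|\nabla(\chi/\rho)|\le3/\rho^2$ and the bound on $|F|$. Young's inequality then gives

$$\mathbb Eh_q^2\le C\Lambda^3\int_{\rho\ge L}p\,\big(\rho^{-3}+|\nabla\log p|\,\rho^{-2}\big)\le C\Lambda^3\big(\mathbb E[\rho^{-3};\rho\ge1]+\tau^{-3}\big).$$

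Because $c\ge3$,

$$\mathbb P(\rho\le u)\le\min\{1,CM(u/\tau)^c\}\le CM^{3/c}(u/\tau)^3 .$$

Integrating against $3u^{-4}du$ on $[1,\tau]$ shows that $\mathbb Eh_q^2=\tilde O(M^{3/c}\tau^{-3})$. Using $M\ge N/n$ and (1), we get

$$\frac{N\,\mathbb Eh_q^2}{RM}\le n^{o(1)}\frac{NM^{3/c-1}}{n^{3/2}}\le n^{o(1)}\frac{(N/n)^{3/c}}{n^{1/2}}\le n^{-3\delta/c+o(1)}.\tag{10}$$

**Conclusion.** The functions $w_j$, $\omega_j$, $\rho$ and $\chi$ are Lipschitz in the $O(M)$ parameters, with constants polynomial in $n$ and $|y|$. The function $\gamma$ is Lipschitz as well. The formula

$$G(x)=-\mathbb E\big[2\langle g,\tilde f(x+g)\rangle+|\tilde f(x+g)|^2\big]$$

therefore shows that Lemma B.1 applies to $h_q$. Combine it with (9) and (10). ∎

## D Training Loss Bounds

### Proof of Proposition 3.1

**The model.** Put $u=C_2\sqrt n\,(M\log n/N)^{1/c}$ with $C_2$ a large constant. If this exceeds $\sqrt n$, put $u=\infty$ instead. In either case:

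- the ball $B(\mu_1^\star,u)$ contains at least $M$ training images w.h.p. (for finite $u$ the count is binomial with mean at least $M\log n$);
- $\pi_\star(B(\mu_1^\star,2u))=O(M\log n/N)$.

Let $\theta$ consist of the $K$ true components and atoms at $M-K$ training images in the smaller ball.

Work on (G). For each $x_i$, the true component that generated it has $\eta=O(\log n)$, so Lemma A.2(2) applies. That bound is $\nu$-integrable and does not depend on the variances of the other components. By dominated convergence, $\mathcal L_N(\theta)$ is a limit of losses attained in $\Theta_M$. It therefore suffices to bound $\mathcal L_N(\theta)$.

**Loss at one image.** Fix $i$ and give its true component the index $0$. Let $d_i$ be the distance from $x_i$ to the supports of all the other components, excluding its own atom if it has one. Those components have $\eta_j\ge d_i^2/\sigma^2$. The atom at $x_i$, if present, has $g+\omega_j=0$ and $E_j=0$.

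For $\sigma_0\le\sigma\le d_i/\log^2n$, convexity and Lemma A.2(3) give, up to a negligible term,

$$\ell_\sigma(\theta;x_i)\le\mathbb E\big[w_0\,|b_0P_0g-B_0z_0|^2\big].$$

Since $z_0\in V_{e_0}$, the right side is at most $c+(1-b_0)\eta_0$. If $x_i$ has an atom, then moreover

$$w_0\le\min\{1,(1-b_0)^{c/2}e^{|P_0g|^2/2}\}\le(1-b_0)\,e^{|P_0g|^2/c}.$$

As $c>2$, the loss is then $\tilde O(1-b_0)$. Here $1-b_0\le C\min(1,\sigma^2/n)$.

For all other $\sigma$, use Lemma A.2(2). Integrating and summing over $i$ gives

$$N\mathcal L_N(\theta)\le c(N-M+K)+\tilde O\Big(\frac Nn+\sum_i\min(1,d_i^{-2})\Big).$$

**Interference.** Let $d_i'$ be the distance from $x_i$ to the nearest other training image. The distance from $x_i$ to any other data subspace is at least $|x_i|/C$. If $x_i\notin B(\mu_1^\star,2u)$, its distance to every atom is at least $|x_i-\mu_1^\star|/2$. Therefore

$$\min(1,d_i^{-2})\le\frac C{|x_i|^2}+\frac4{|x_i-\mu_1^\star|^2}+\mathbf 1_{x_i\in B(\mu_1^\star,2u)}\big(\Delta^{-2}+\mathbf 1_{d_i'\le\Delta}\big).$$

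By (5), the sum of the right sides has mean $\tilde O(N/n+Mn^{-\delta/c})$. Markov's inequality completes the proof. ∎

### Proof of Proposition 3.2

Condition on the mode labels and treat one mode at a time. Let $V=V_e$ be its subspace, $P=P_e$, and $s^\star$ its variance. Sums over $i$ run over the images of this mode. We bound $\sum_i(c-\ell_\sigma(\theta;x_i))$ on (G), uniformly in $\theta$.

**Extreme and high noise.** Outside $[\sigma_0,\sqrt n]$, use $\ell_\sigma\ge0$. This range contributes $O(N/n)$ to the integral.

For $\sigma\in[L,\sqrt n]$, the denoiser of the single mode has loss at least

$$c\Big(\frac{s^\star}{s^\star+\sigma^2}\Big)^2\ge c-C\sigma^2/n$$

at every point. Lemma B.2 bounds the sum by $CN\sigma^2/n+Y_\sigma$. The integral of this bound over the range has mean $\tilde O(N/n+M/L^2)$.

**Reduction to dimension $c$.** Let $\sigma\in[\sigma_0,L]$, and split $g=g_\parallel+g_\perp$ along $V$ and $V^\perp$. Put $\cos\vartheta_j=\langle e,e_j\rangle$. Since $PP_jP=\cos^2\vartheta_j\,P$,

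$$PB_jP=a_jP,\qquad a_j=1-b_j+b_j\sin^2\vartheta_j\in[n^{-C},1].$$

Fix $g_\perp$ with $|g_\perp|\le n$. In units of $\sigma$, the noised model density restricted to $V+g_\perp$ is proportional to a function $q$ of the form (6). Its precisions are $a_j$, its weights are $w_j$, and its component scores are $P\omega_j$. Write $\bar x_i=x_i/\sigma$. Discarding the part of the denoising error that lies in $V^\perp$ and applying (3) gives

$$c-\ell_\sigma(\theta;x_i)\le\mathbb E_{g_\perp}\Gamma_q(\bar x_i).$$

The event $|g_\perp|>n$ adds at most a negligible amount, since $\Gamma_q\le c$.

Call component $j$ *narrow* if $a_j\ge1/L$, and put

$$Q_i=\sum_{j\text{ narrow}}w_j\,\mathbf 1\{|P\omega_j|^2\le2c\},$$

evaluated at $x_i+\sigma g$. By (4),

$$\Gamma_q(\bar x_i)\le\mathbb E_{g_\parallel}\sum_jw_j\big(2ca_j-|P\omega_j|^2\big)\le2c/L+2c\,\mathbb E_{g_\parallel}Q_i .$$

Use this bound for $(1-\chi)\Gamma_q$, and use Lemma C.1 with $\tau=\sqrt{s^\star}/\sigma$ for $\chi\Gamma_q$. With $\bar h_i=\mathbb E_{g_\perp}[h_q(\bar x_i);|g_\perp|\le n]$, we get, up to a negligible term,

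$$c-\ell_\sigma(\theta;x_i)\le\bar h_i+\frac{2c}L\,\mathbb P_{g_\perp}\big(\rho(\bar x_i)\le2L\big)+2c\,\mathbb EQ_i.\tag{11}$$

By (G), for each $g_\perp$ at most $J_0M$ images have $\rho(\bar x_i)\le2L$. So the middle terms sum to $O(M/L)$.

**Four kinds of images.** At $x_i+\sigma g$ we have

$$P\omega_j=-a_j(\bar x_i-m_j^0)-PB_jg,\qquad m_j^0=\frac{PB_j\mu_j}{\sigma a_j},$$

and $m_j^0$ does not depend on $g$. Assign each image to the first case that applies.

1. *The image is stored.* Then $c-\ell_\sigma\le c\le\bar h_i+c+\tilde O(1/L)$. By (G) there are at most $J_0M$ such images.

2. *Its loss exceeds $c+1$.* Then $c-\ell_\sigma\le\bar h_i$, since $|\bar h_i|\le1$.

3. *It satisfies $|\bar x_i-m_j^0|>L^2$ for every narrow $j$.* Then $|P\omega_j|\ge L-|PB_jg|$ for these $j$. The vector $PB_jg$ is a $c$-dimensional Gaussian with covariance at most $I$. Hence $\mathbb EQ_i$ is negligible.

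4. *All remaining images.* By (G) there are at most $J_0M$ of them. We claim that every narrow $j$ has $|B_jz_j|^2\ge L$.

   Suppose not. Projecting $B_jz_j$ onto $V_{e_j}^\perp$ gives $|x_i|^2\sin^2\vartheta_j\le L\sigma^2$. So $\sin^2\vartheta_j\le L^3/\Delta^2\le1/(2L)$, and narrowness forces $1-b_j\ge1/(2L)$. Then $s_j\le2L^3$ and $|x_i-\mu_j|\le\sigma|B_jz_j|/(1-b_j)\le2L^{5/2}$. This means that $x_i$ is stored, a contradiction.

   Since $\ell_\sigma\le c+1$, the claim and Lemma A.2(1) give $\mathbb EQ_i=\tilde O(1/L)$.

Use (11) in the last two cases and sum over $i$. This gives

$$\sum_i\big(c-\ell_\sigma(\theta;x_i)\big)\le c\,\#\{i:x_i\in S(\theta)\}+\sup_q\Big(\sum_ih_q(\bar x_i)\Big)_++\tilde O(M/L).$$

The supremum does not depend on $\theta$. By Lemma C.1, its integral over $\sigma\in[\sigma_0,L]$ has mean $\tilde O(N/n+M/L)$. Add the noise ranges and the $K$ modes, and apply Markov's inequality at the cost of one more factor $\log n$. ∎

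## E Copying and Generalization

### Proof of Theorem 3.3

Take $C$ in (2) large. Propositions 3.1 and 3.2 show that w.h.p. every near-minimizer has

$$|S(\hat\theta)|\ge M-K-o(M).$$

Call a training image *crowded* if at least $J$ other training images lie within distance $L^5$ of it. By (5) and (2), the expected number of crowded images is at most

$$N\cdot O\big(NL^{5c}n^{-c/2}\big)^J=o(M).$$

So w.h.p. at least $M-K-o(M)$ uncrowded images are stored.

A component that stores an uncrowded image stores at most $J$ images in all. Hence at least $(M-K-o(M))/J$ components store an uncrowded image. A sample from such a component lies within $L^4\le r_n$ of that image with probability $1-o(1)$. Each component has weight $1/M$, which proves the bound on the copy rate.

If $J=1$, such a sample is also at distance at least $L^5-L^4$ from every other training image. It therefore passes the ratio test. ∎

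### Proof of Theorem 3.4

**Part 1.** Since $\pi_\star$ is in the class, $N(\mathcal L_N(\hat\theta)-\mathcal L_N(\star))\le o(M)$. Integrate Lemma B.2 over $[\sigma_0,1/\sigma_0]$. The complement has $\nu$-measure at most $2\sigma_0$, and on it we use $\ell_\sigma\ge0$, $\mathcal E_\sigma\le1$ and $\mathbb E\ell_\sigma(\star;x)\le cK$. Markov's inequality gives $\mathcal E(\hat\theta)=\tilde O(M/N)$.

**Part 2.** Verdú's identity [14], for laws with finite second moments, states that

$$\mathrm{KL}\big(\pi_\star*\mathcal N(0,I)\,\|\,\pi_\theta*\mathcal N(0,I)\big)=\int_1^\infty\mathbb E_{x\sim\pi_\star,\,g}|(D_\theta-D_\star)(\sigma,x+\sigma g)|^2\,\frac{d\sigma}{\sigma^3}.$$

The denoiser $D_\theta$ is a convex combination of the vectors $(1-b_j)\mu_j+b_jP_j(x+\sigma g)$, and $b_j\sigma\le\sqrt{s_j}/2$. The same is true of $D_\star$. So, uniformly in $\sigma$, we have $|D_\theta-D_\star|^2\le n\log^5n$ outside an event whose contribution to the mean is negligible. Up to that contribution,

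$$\mathbb E|D_\theta-D_\star|^2\le\min\big\{n\log^5n,\ (\sigma^2+n\log^5n)\,\mathcal E_\sigma(\theta)\big\}.$$

For $\sigma\ge1$ we have $\sigma^{-3}d\sigma\le3\,d\nu$. Splitting the integral at any $\sigma_1\ge\sqrt n$ therefore bounds it by $\tilde O(\sigma_1^2M/N+n/\sigma_1^2)$. Take $\sigma_1^2=\sqrt{nN/M}$, which is at least $n$.

**Part 3.** For large $C$, the divergence in part 2 tends to zero. Let $\hat x\sim\pi_{\hat\theta}$, and let $x\sim\pi_\star$ be independent of the data. By Pinsker's inequality, we can couple $\hat x+g$ and $x+g'$ so that they agree with probability $1-o(1)$. Projecting onto the span $W$ of the data subspaces gives $|P_W\hat x-x|=O_{\mathbb P}(1)$.

Replacing $\hat x$ by $P_W\hat x$ subtracts the same amount from all squared distances to training images. So it preserves both being a copy and passing the ratio test. By (5), $d_{(1)}(x)\ge\Delta$ w.h.p. Hence the expected copy rate vanishes. For the same reason, $\hat x$ passes the ratio test only if $d_{(1)}(x)/d_{(2)}(x)\le\sqrt\kappa+o_{\mathbb P}(1)$.

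Given $x$ and $d_{(2)}(x)$, the nearest training image has law $\pi_\star$ conditioned on $B(x,d_{(2)}(x))$. Since $N\ge n\to\infty$, this ball has radius $o_{\mathbb P}(\sqrt n)$. W.h.p. it meets only one data subspace, and the density on it is constant up to a factor $1+o(1)$. Therefore $(d_{(1)}(x)/d_{(2)}(x))^c$ converges in law to the uniform distribution on $[0,1]$. The bound $\kappa^{c/2}+o(1)$ follows. ∎

### Proof of Proposition 3.5

By (5), w.h.p. all but $o(N)$ training images are at distance more than $\Delta$ from every other one. A ball of radius $\Delta/2$ contains at most one such image. So for any $M$ means, at least $\varepsilon N/2$ images are at distance at least $\Delta/2$ from all of them.

Suppose that all $s_j\le\sqrt\Delta$, and let $\sigma$ range over a fixed compact subset of $(0,\infty)$. At each of these images, every component has

$$|B_jz_j|\ge\frac{\sigma\Delta}{2(s_j+\sigma^2)}\ge\frac{\sqrt\Delta}C .$$

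Lemma A.2(1) then gives

$$\frac1N\sum_i\ell_\sigma(\theta;x_i)\ge\Delta/C.\tag{12}$$

**Part 1.** The partially memorizing denoiser has all $s_j=0$. By (12), its $\lambda$-weighted loss is at least $\Delta/C$. The weighted loss of $D_\star$ has mean at most

$$C\int(1+\sigma^{-2})\min(\sigma^2,n)\,d\nu=O(\log n).$$

Markov's inequality gives the comparison.

**Part 2.** Take the true means and templates, repeated as necessary, with common variance $s=n$. By Lemma A.2(2), this model has loss $O(\log n)$ on (G). By (12), a near-minimizer in the subclass must therefore have $s>\sqrt\Delta$.

Partition the support of any one of its components into cubes of side $\Delta^{1/4}$. By (G), at most $J_0$ training images lie within $r_n$ of a given cube. Copies thus occupy volume $O(r_n^c)$ in each cube. The standard deviation is at least the side length, so the suprema of the Gaussian density over the cubes sum to $O(\Delta^{-c/4})$. The copy rate is therefore $O(r_n^c\Delta^{-c/4})=o(1)$. ∎
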